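# Box Algorithms for Discrete Bicriteria Optimization Problems: The Exact Worst Case and a Factor of Four on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The box algorithms of Hamacher, Pedersen and Ruzika cover the nondominated set of a discrete bicriteria optimization problem by boxes of area at most $\Delta$, each represented by a nondominated point. They solve $\mathcal O(A/\Delta)$ lexicographic $\varepsilon$-constraint problems, where $A$ is the area of the starting box.

We show that $\lceil 2\sqrt{\lceil A/\Delta\rceil}\,\rceil-2$ such problems suffice. For every value of $A/\Delta>1$, no deterministic algorithm based on these problems can guarantee fewer.

If the constraint may be placed on either objective, we also give an algorithm which solves fewer than $4N^*$ problems, where $N^*$ is the smallest possible number of boxes for the instance at hand. It is therefore within a factor of four of the best algorithm on every instance. With constraints on the first objective only, a logarithmic factor is unavoidable.

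**Keywords:** Bicriteria optimization; representative system; box algorithm; $\varepsilon$-constraint method; lower bounds; instance optimality.

## 1 Introduction

We consider the discrete bicriteria optimization problem

$$\min\ f(x)=\begin{pmatrix}f_1(x)\\ f_2(x)\end{pmatrix}\quad\text{s.t. } x\in\mathcal X,\tag{DBOP}$$

with $f:\mathcal X\to\mathbb Z^2$. A point $y$ *dominates* $y'\ne y$ if $y_1\le y_1'$ and $y_2\le y_2'$. The points of $f(\mathcal X)$ which no other point of $f(\mathcal X)$ dominates form the *nondominated set* $\mathcal Y_N$. We assume that both lexicographic minima exist. We denote them by $z^1$ (priority on $f_1$) and $z^2$ (priority on $f_2$).

For $u,v\in\mathbb R^2$, the *box* with upper left corner $u$ and lower right corner $v$ is

$$R(u,v):=[u_1,v_1]\times[v_2,u_2].$$

An empty box has area zero. The *starting box* $R(z^1,z^2)$ contains $\mathcal Y_N$, and its area is denoted by $A$.

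Since $\mathcal Y_N$ may be very large, one often computes a substitute of controlled quality (see Sayin [13]). Following Hamacher, Pedersen and Ruzika [7], a *$\Delta$-representation* is a collection of boxes such that

1. the boxes cover $\mathcal Y_N$,
2. each box has area at most $\Delta$, and
3. the lower right corner of each box, called its *representing point*, belongs to $\mathcal Y_N$.

Let $\rho:=A/\Delta$. The case $\rho\le1$ is trivial. The main results of [7], Theorems 3.1 and 3.2, state that an *a posteriori* and an *a priori* box algorithm find a $\Delta$-representation by solving at most $2^{\lceil\log_2\rho\rceil}-1$ and $\lceil\rho\rceil-1$ lexicographic $\varepsilon$-constraint problems, respectively.

The box method has since been developed in several directions. The balanced box method of Boland et al. [2] constrains both objectives in turn in order to list $\mathcal Y_N$. Matl et al. [11] adapt the method to heuristic solvers. Kuhn [9] and Kuhn and Ruzika [10] study box algorithms with coverage guarantees, also for three objectives. Further box methods are due to Dächert and Teichert [3] and Eichfelder and Warnow [5].

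The closest guarantees come from the approximation of monotone functions, where one function evaluation corresponds to one $\varepsilon$-constraint problem. Kiefer [8] and Novak [12] settled the worst case for integration, whose deterministic error is governed by the total area of the boxes. Gaillard et al. [6] prove that bisecting the largest box reaches a prescribed total area with a number of evaluations that is optimal for every function up to a squared logarithmic factor. For the related integration of Lipschitz functions, Baran et al. [1] show that deterministic algorithms must lose a logarithmic factor.

For multiplicative $\epsilon$-Pareto sets no logarithm is lost, because a greedy sweep with constraints on both objectives is optimal (see Diakonikolas and Yannakakis [4]). That sweep uses the fact that the region a point may represent has a known shape. Under an area bound, the aspect ratio of the next box is unknown.

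We use the word *call* for the solution of one lexicographic $\varepsilon$-constraint problem. As in [7], the computation of $z^1$ and $z^2$ is not counted. Algorithms have access to the instance only through $z^1$, $z^2$ and calls. Let $N^*$ be the smallest number of boxes in a $\Delta$-representation of the given instance, and let

$$\mu(r):=\min\{p+q-2:\ p,q\in\mathbb Z_{\ge1},\ pq\ge r\}.$$

The largest product $pq$ with $p+q=m$ is $b_m:=\lfloor m^2/4\rfloor$. Hence, for $r>0$,

$$\mu(r)=\Big\lceil2\sqrt{\lceil r\rceil}\,\Big\rceil-2\qquad\text{and}\qquad 2\sqrt r-2\le\mu(r)<2\sqrt r .$$

For $\rho>1$ we prove the following.

1. **Exact worst case.** Two parallel rounds with at most $\mu(\rho)$ calls in total suffice, all constraining $f_1$ (Theorem 3.2). If both sides of the starting box are long enough in terms of $\rho$, every deterministic algorithm needs $\mu(\rho)$ calls on some instance, even with constraints on either objective (Theorem 4.1).
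2. **A factor of four on every instance.** With constraints on either objective, $4N^*-5$ calls suffice (Theorem 3.1). Every algorithm needs at least $N^*-2$ calls on the same instance (Proposition 2.1).
3. **Both at once.** With constraints on either objective, a single algorithm needs at most $\min\{\mu(\rho),\,9N^*-10\}$ calls (Theorem 3.3).
4. **The second constraint is needed.** With constraints on $f_1$ only, bisection needs at most $K(5+\log_2(\rho/K^2))$ calls, where $K=N^*-1$. On an explicit family of instances, no algorithm restricted to these calls can save more than $\mathcal O(K)$ against this bound (Theorem 4.2).

For example, if $\Delta=10^{-4}A$, the better bound of [7] is $9999$, whereas $\mu(\rho)=198$. The order $\sqrt\rho$ alone follows quickly from Proposition 3.3 of [7]. To our knowledge, the exact worst case and the constant factor on every instance are new.

Section 2 describes the subproblems and characterizes $N^*$. The algorithms are given in Section 3 and the lower bounds in Section 4. Section 5 discusses the quality of the output and other accuracy measures, and Section 6 lists open questions.

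## 2 The two lexicographic ε-constraint problems

For $y,y'\in\mathcal Y_N$ write $y\prec y'$ if $y_1<y_1'$, or equivalently $y_2>y_2'$. The words *first*, *last* and *consecutive* refer to this order. We use the problems

$$\operatorname{lex\,min}\{(f_2(x),f_1(x)):\ f_1(x)\le\varepsilon,\ x\in\mathcal X\},\tag{$P^1_\varepsilon$}$$

$$\operatorname{lex\,min}\{(f_1(x),f_2(x)):\ f_2(x)\le\varepsilon,\ x\in\mathcal X\}.\tag{$P^2_\varepsilon$}$$

The first is the problem used in [7], and the second is its mirror image. They are feasible exactly for $\varepsilon\ge z^1_1$ and $\varepsilon\ge z^2_2$, respectively, and we only consider such values. Optimal solutions have nondominated images ([7], Theorem 2.1). Consequently,

- $P^1_\varepsilon$ returns $L(\varepsilon)$, the last point $y\in\mathcal Y_N$ with $y_1\le\varepsilon$;
- $P^2_\varepsilon$ returns $F(\varepsilon)$, the first point $y\in\mathcal Y_N$ with $y_2\le\varepsilon$.

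An algorithm is *correct* if it returns a $\Delta$-representation for every DBOP. Note that every nonempty finite set of mutually nondominated integer points is the nondominated set of a DBOP: take it as $\mathcal X$, and let $f$ be the identity.

**Proposition 2.1** *Every representing point returned by a correct algorithm is $z^1$, $z^2$ or the answer to a call. In particular, the algorithm makes at least $N^*-2$ calls on every instance.*

**Proof:**
Consider the instance consisting only of $z^1$, $z^2$ and the answers received. It gives the same answers to the same calls. The output must therefore be valid for this instance too. □

A *block* is a nonempty set of consecutive points of $\mathcal Y_N$ whose first and last points span a box of area at most $\Delta$.

**Proposition 2.2**

*a) $N^*$ is the smallest number of blocks in a partition of $\mathcal Y_N$.*

*b) The nondominated points in a box of area $a>0$ can be partitioned into at most $\lceil\sqrt{a/\Delta}\,\rceil$ blocks. In particular, $N^*\le\lceil\sqrt\rho\,\rceil$ if $\rho>0$.*

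**Proof:**
a) The boxes spanned by the blocks of a partition form a $\Delta$-representation. Conversely, each box of a $\Delta$-representation meets $\mathcal Y_N$ in a block. Overlaps can be removed by shortening or deleting blocks.

b) Form the blocks from left to right, each as long as possible, and let $y^0\prec\dots\prec y^K$ be their first points. Each box $R(y^{i-1},y^i)$ has area $w_ih_i>\Delta$, where $w_i$ and $h_i$ are its width and height. If $K\ge1$, the Cauchy–Schwarz inequality gives

$$K\sqrt\Delta<\sum_{i=1}^K\sqrt{w_ih_i}\le\Big(\sum_i w_i\Big)^{1/2}\Big(\sum_i h_i\Big)^{1/2}\le\sqrt a .$$

Hence $K+1\le\lceil\sqrt{a/\Delta}\,\rceil$, which also holds for $K=0$. □

For the analysis we fix a partition into $N^*$ blocks, numbered from left to right. Let $\beta(y)$ be the number of the block containing $y$. The algorithms do not know $\beta$. For $y\preceq y'$ we have

$$\text{area of }R(y,y')>\Delta\quad\Longrightarrow\quad\beta(y)<\beta(y').\tag{1}$$

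## 3 Three versions of the box algorithm

### 3.1 Initialization and update

Let $s\ge z^1_1$ be a real number, let $t:=L(s)$, and let $v\in\mathcal Y_N$ with $t\preceq v$. The *cell* $C(s,v)$ is the box

$$C(s,v):=R\big((s,t_2),\,v\big).$$

It contains exactly those $y\in\mathcal Y_N$ with $s\le y_1\le v_1$, and it is empty if $s>v_1$. We call $t$ its *anchor* and $\beta(v)-\beta(t)$ its *weight*. In our algorithms, $s$ is always an earlier argument of $L$ or the first coordinate of a known nondominated point. The anchor is thus known without a further call. If integer corners are desired, $s$ can be rounded up in the output.

A cell is *large* if its area exceeds $\Delta$, and *small* otherwise. Since $C(s,v)\subseteq R(t,v)$, implication (1) shows that **every large cell has weight at least one**. The starting box is the cell $C(z^1_1,z^2)$, and it has weight $N^*-1$.

We update cells in two ways. The first is the update of [7].

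**Splitting.** Let $C(s,v)$ be large with anchor $t$, let $s<\varepsilon<v_1$, and put

$$w_L:=\varepsilon-s,\qquad w_R:=v_1-\varepsilon.$$

One call gives $z:=L(\varepsilon)$, which satisfies $t\preceq z\prec v$. We replace the cell by its *left child* $C(s,z)$ and its *right child* $C(\varepsilon,v)$. The children cover the nondominated points of the parent. Their widths are at most $w_L$ and exactly $w_R$. Their heights $t_2-z_2$ and $z_2-v_2$ add up to the height of the parent, and their weights add up to its weight.

If both children are large, both have smaller weight than the parent. If only one is large, it may inherit the entire weight, and this can happen many times in a row. The second update prevents this. It rests on a simple observation: a block which extends across the small side of the split is wide, so it must be flat.

**Trimming.** Suppose that $w_L\le w_R$ and that exactly one child is large. With two calls we replace this child by a *strip* and a *remainder*.

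**(T1)** If the right child is large, put
$$d:=\lfloor\Delta/w_L\rfloor,\qquad z':=F(\max\{z_2-d-1,\,v_2\}),\qquad z'':=L(z'_1-1).$$
The strip is $C(\varepsilon,z'')$ and the remainder is $C(z'_1,v)$.

**(T2)** If the left child is large, put
$$d:=\lfloor\Delta/w_R\rfloor,\qquad z':=F(z_2+d),\qquad z'':=L(z'_1-1).$$
The remainder is $C(s,z'')$ and the strip is $C(z'_1,z)$.

**Proposition 3.1** *Let $k$ be the weight of the parent $C(s,v)$.*

*a) The strip and the remainder are well-defined cells. They lie in the large child and cover its nondominated points.*

*b) The strip has height at most $d$. Its area is at most $(w_R/w_L)\Delta$ in (T1) and at most $\Delta$ in (T2).*

*c) The remainder has weight at most $k-1$.*

**Proof:**
Consider (T1). The argument of $F$ lies in $[v_2,z_2-1]$, so $z\prec z'\preceq v$. By integrality, $z''$ is the immediate predecessor of $z'$, and hence $z\preceq z''$. This proves a).

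As $z''$ violates the constraint defining $z'$, we have $z''_2\ge z_2-d$. The strip therefore has height at most $d\le\Delta/w_L$ and width at most $w_R$. This proves b).

If $z_2-d-1<v_2$, then $z'=v$, and the remainder has weight $0\le k-1$. Otherwise,

$$t_2-z'_2\ \ge\ z_2-z'_2\ \ge\ d+1\ >\ \Delta/w_L .$$

Moreover, $z'\succ L(\varepsilon)$ gives $z'_1>\varepsilon$, and $t_1\le s$, so $z'_1-t_1>w_L$. Thus $R(t,z')$ has area greater than $\Delta$, and $\beta(z')>\beta(t)$ by (1). Since $z'$ is the anchor of the remainder, c) follows.

Now consider (T2). The left child is large and has width at most $w_L$, so $t_2-z_2>\Delta/w_L\ge d$. Hence $t\prec z'\preceq z$, and in particular $z'_1>s$. Again $z''$ is the immediate predecessor of $z'$, so $t\preceq z''$. This proves a).

The strip has height at most $d\le\Delta/w_R$ and width at most $w_L\le w_R$, which proves b).

Finally, $v_1-z''_1\ge w_R$ and

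$$z''_2-v_2\ \ge\ z''_2-z_2\ \ge\ d+1\ >\ \Delta/w_R .$$

By (1) we get $\beta(z'')<\beta(v)$, which proves c). □

### 3.2 The a posteriori algorithm with trimming

The first version splits cells in the middle and trims whenever only one child is large.

---

**Algorithm 1** A posteriori algorithm with trimming.

**Input:** A DBOP and $\Delta>0$.
**Output:** A $\Delta$-representation.

1. Compute $z^1$ and $z^2$, and set $S\leftarrow\{C(z^1_1,z^2)\}$.
2. **while** $S$ contains a large cell $C(s,v)$ **do**
3. &emsp; $\varepsilon\leftarrow(s+v_1)/2$ and $z\leftarrow L(\varepsilon)$.
4. &emsp; Replace $C(s,v)$ by $C(s,z)$ and $C(\varepsilon,v)$.
5. &emsp; If exactly one of these two cells is large, trim it by (T1) or (T2).
6. **end while**
7. Return the nonempty cells of $S$.

---

**Theorem 3.1** *Let $\rho>1$. Algorithm 1 computes a $\Delta$-representation with at most $4N^*-5$ calls to $P^1_\varepsilon$ and $P^2_\varepsilon$.*

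**Proof:**
Both updates preserve the covering of $\mathcal Y_N$, and every cell has a nondominated lower right corner. It remains to count the calls. The *cost* of a cell is the number of calls spent on it and on its descendants. Small cells have cost zero. We show by induction on $k$ that a large cell of weight $k\ge1$ has cost at most $4k-1$.

If both children are small, the cost is $1$.

If both are large, their weights $k_1,k_2\ge1$ add up to $k$. The cost is at most

$$1+(4k_1-1)+(4k_2-1)=4k-1 .$$

If exactly one is large, splitting and trimming take three calls. Since $w_L=w_R$, the strip is small by Proposition 3.1 b). If the remainder is small as well, the cost is $3\le4k-1$. Otherwise its weight lies between $1$ and $k-1$ by Proposition 3.1 c), and the cost is at most $3+4(k-1)-1<4k-1$.

The starting box is large and has weight $N^*-1$, which gives the bound. □

Together with Proposition 2.1 this yields the following comparison.

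**Corollary 3.1** *Count the two lexicographic minima as subproblems. On every instance, Algorithm 1 solves fewer than four times as many subproblems as any correct algorithm does on that instance.*

### 3.3 The a priori algorithm with two passes

The second version only needs $P^1_\varepsilon$. To *divide* a cell $C(s,v)$ of width $w>0$ *into $n$ parts*, put $\varepsilon_i:=s+iw/n$ for $i=0,\dots,n$, and replace it by the cells

$$C(\varepsilon_{i-1},L(\varepsilon_i)),\qquad i=1,\dots,n.$$

This takes $n-1$ independent calls, since $L(\varepsilon_0)$ and $L(\varepsilon_n)=v$ are known. The parts cover the nondominated points of the cell. They have width at most $w/n$, and their heights add up to the height of the cell. Their total area is thus at most $1/n$ times the area of the cell. This is Proposition 3.3 of [7]. There it is applied once, and we apply it twice.

---

**Algorithm 2** A priori algorithm with two passes.

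**Input:** A large cell of area $r\Delta$.
**Output:** Small cells covering its nondominated points.

1. Choose positive integers $p,q$ with $pq\ge r$ and $p+q-2=\mu(r)$.
2. Divide the cell into $p$ parts.
3. Divide each large part, say of area $a_i$, into $\lceil a_i/\Delta\rceil$ parts.
4. Return the nonempty cells obtained.

---

**Theorem 3.2** *Algorithm 2 makes at most $\mu(r)$ calls to $P^1_\varepsilon$, in two parallel rounds. Applied to the starting box, it computes a $\Delta$-representation with at most $\lceil2\sqrt{\lceil A/\Delta\rceil}\,\rceil-2$ calls.*

**Proof:**
All cells are small after Step 3. Step 2 takes $p-1$ calls and leaves a total area of at most $r\Delta/p\le q\Delta$. If there is a large part, Step 3 takes

$$\sum_i\big(\lceil a_i/\Delta\rceil-1\big)<\sum_i a_i/\Delta\le q$$

calls. So Step 3 takes at most $q-1$ calls in all cases. □

### 3.4 Combining both versions

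Trimming costs extra calls, and the middle is not always the best position for a split in the worst case. Nevertheless, a constant factor on every instance can be had without exceeding $\mu(\rho)$.

The *combined algorithm* is Algorithm 1 with the following change. Suppose that the selected large cell $C(s,v)$ has width $w$ and area $r\Delta$.

- If $r\le25$, finish the cell with Algorithm 2.
- If $r>25$, put $m:=\mu(r)+2$, $p:=\lceil m/2\rceil$ and $j:=\lfloor p/2\rfloor$. Split at $\varepsilon:=s+jw/p$, and trim if exactly one child is large.

**Theorem 3.3** *Let $\rho>1$. The combined algorithm computes a $\Delta$-representation with at most $\min\{\mu(\rho),\,9N^*-10\}$ calls to $P^1_\varepsilon$ and $P^2_\varepsilon$.*

**Proof:**
We show by induction on $k$ that a large cell of weight $k$ and area $r\Delta$ has cost at most $\min\{\mu(r),9k-1\}$. For $r\le25$ this holds for all $k\ge1$, by Theorem 3.2 and $\mu(25)=8$.

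Let $r>25$, let $h$ be the height of the cell, and put $q:=\lfloor m/2\rfloor$. Then

$$pq\ge r,\qquad p+q-2=\mu(r),\qquad p\ge6,\qquad 3\le j\le p-j\le j+1 .$$

In particular, $w_L\le w_R\le\frac43w_L$. A cell of width at most $iw/p$ and height at most $lh/q$, with positive integers $i$ and $l$, has area at most $il\Delta$. If its weight is less than $k$, the induction hypothesis gives

$$\text{cost}\ \le\ i+l-2.\tag{2}$$

*Case 1: both children are small.* The cost is $1$.

*Case 2: both children are large.* Their weights $k_1,k_2\ge1$ add up to $k$. The cost is at most $1+(9k_1-1)+(9k_2-1)=9k-1$. Let $\theta h$ and $(1-\theta)h$ be their heights, where $0<\theta<1$. By (2), the cost is also at most

$$1+\big(j+\lceil\theta q\rceil-2\big)+\big(p-j+\lceil(1-\theta)q\rceil-2\big)\le p+q-2 .$$

*Case 3: trimming takes place.* The strip has area at most $\frac43\Delta$, so its cost is at most $\mu(4/3)=1$. The remainder has weight at most $k-1$, so its cost is at most $9(k-1)$. The total is at most $4+9(k-1)\le9k-1$.

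To obtain the bound $\mu(r)$, suppose first that the strip is small. The remainder lies in one child, so its width is at most $(p-3)w/p$. By (2), the cost is at most

$$3+(p-3+q-2)=p+q-2.$$

If the strip is large, we are in (T1). The strip has height at most $\Delta/w_L$, so its width exceeds $w_L$. The remainder lies to its right and therefore has width less than $w_R-w_L\le w/p$. By (2), the cost is at most

$$4+(1+q-2)\le p+q-2.$$

Applying the claim to the starting box completes the proof. □

## 4 Lower bounds

### 4.1 The exact worst case

We show that $\mu(\rho)$ cannot be lowered by a single call. The proof rests on an inequality for the numbers $b_m=\lfloor m^2/4\rfloor$.

**Proposition 4.1** *For every integer $\ell\ge2$ and every $\alpha\in(0,1)$ there are integers $i,j\ge1$ with $i+j=\ell$ and*

$$\frac{b_i}{\alpha}+\frac{b_j}{1-\alpha}\le b_\ell .$$

**Proof:**
Let $e_n\in\{0,1\}$ be the parity of $n$, so that $4b_n=n^2-e_n$. Write $i=\alpha\ell+\delta$ and $j=(1-\alpha)\ell-\delta$. Then

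$$\frac{i^2}{\alpha}+\frac{j^2}{1-\alpha}=\ell^2+\frac{\delta^2}{\alpha(1-\alpha)} .$$

The required inequality is therefore equivalent to

$$\delta^2\le e_i(1-\alpha)+e_j\alpha-e_\ell\,\alpha(1-\alpha).\tag{3}$$

If $\ell$ is even, choose an odd $i\in[1,\ell-1]$ with $|\delta|\le1$. The right side of (3) is then $1$.

If $\ell$ is odd, (3) reads $|\delta|\le1-\alpha$ for odd $i$ and $|\delta|\le\alpha$ for even $i$. The integers $\lfloor\alpha\ell\rfloor$ and $\lfloor\alpha\ell\rfloor+1$ lie in $[0,\ell]$ and have different parities. Their distances from $\alpha\ell$ add up to $1$, so one of them satisfies (3). It is not $0$, because $\alpha\ell>\alpha$. It is not $\ell$, because $(1-\alpha)\ell>1-\alpha$. □

**Theorem 4.1** *For every $\rho>1$ there is an $n_0$ with the following property. Let $W,H\ge n_0$ be integers and let $\Delta:=WH/\rho$. Every correct deterministic algorithm using $P^1_\varepsilon$ and $P^2_\varepsilon$ makes at least $\mu(\rho)$ calls on some DBOP with $z^1=(0,H)$ and $z^2=(W,0)$.*

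**Proof:**
Put $m:=\mu(\rho)+1\ge2$. By the definition of $\mu$, we have $\lambda:=\rho/b_m>1$. Choose $n_0$ so large that $\eta:=\rho/n_0$ satisfies $\lambda-m\eta>1$. Then $W=\rho\Delta/H\le\eta\Delta$, and likewise $H\le\eta\Delta$.

We answer the calls as an adversary who maintains a set $Z$ of mutually nondominated integer points, initially $\{z^1,z^2\}$. The box spanned by two consecutive points of $Z$ is a *gap*. Each gap has an integer *level* $\ell\ge1$, and it is *open* if $\ell\ge2$. The initial gap has level $m$. After $\tau\le m-2$ calls, the following will hold.

(i) All answers given so far are correct for $Z$. They remain correct for every instance obtained by adding points in the interiors of open gaps.

(ii) The sum of $\ell-1$ over all gaps is at least $m-1-\tau$.

(iii) An open gap of level $\ell$ has area at least $(\lambda-\tau\eta)\,b_\ell\,\Delta$.

These statements hold for $\tau=0$. By (iii), an open gap of width $w$ and height $h$ satisfies

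$$(w-1)(h-1)\ \ge\ wh-W-H\ \ge\ \big(\lambda-(\tau+2)\eta\big)\Delta\ >\ \Delta .\tag{4}$$

In particular, $w,h\ge2$.

The invariants are symmetric in the two coordinates, so it suffices to describe the answer to a call $L(\varepsilon)$. We may assume that $\varepsilon$ is an integer. If the line $y_1=\varepsilon$ does not meet the interior of an open gap, we answer according to $Z$ and change nothing. This preserves (i)–(iii).

Otherwise the line crosses an open gap $R(u,v)$ of level $\ell$, width $w$ and height $h$. Put $\alpha:=(\varepsilon-u_1)/w$, take $i,j$ from Proposition 4.1, and let $\theta:=b_i/(\alpha b_\ell)\in[0,1]$. Then

$$\alpha\theta\,b_\ell=b_i,\qquad(1-\alpha)(1-\theta)\,b_\ell\ge b_j .$$

Choose an integer $h'\in[1,h-1]$ with $|h'-\theta h|\le1$. Add the point $(\varepsilon,u_2-h')$ to $Z$ and return it. Give the new left and right gaps the levels $i$ and $j$.

The new point lies on the constraint line, so (i) is preserved. Since $(i-1)+(j-1)=(\ell-1)-1$, so is (ii). If $i\ge2$, then $b_i\ge1$, and the left gap has area

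$$\alpha wh'\ \ge\ \alpha\theta wh-W\ \ge\ (\lambda-\tau\eta)b_i\Delta-\eta\Delta\ \ge\ \big(\lambda-(\tau+1)\eta\big)b_i\Delta .$$

The same estimate, with $1-\alpha$ and $1-\theta$, applies to the right gap if $j\ge2$. This proves (iii).

Suppose that the algorithm stops after at most $m-2$ calls. By (ii) there is an open gap $R(u,v)$. The point $y:=(u_1+1,u_2-1)$ lies in its interior. By (i), the algorithm behaves in the same way on the instance $Z\cup\{y\}$, so some output box contains $y$.

By Proposition 2.1, the lower right corner of this box belongs to $Z$. It is therefore $v$ or a later point, and the box contains $R(y,v)$. By (4), its area exceeds $\Delta$, a contradiction. Hence the algorithm makes at least $m-1=\mu(\rho)$ calls on the instance $Z$ reached after $m-2$ calls. □

These instances satisfy $N^*\le\lceil\sqrt\rho\,\rceil$ by Proposition 2.2, while $\mu(\rho)\ge2\sqrt\rho-2$. Letting $\rho$ grow gives the next statement.

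**Corollary 4.1** *No correct deterministic algorithm always makes at most $cN^*+c'$ calls, if $c<2$ and $c'$ are constants.*

### 4.2 Constraints on the first objective only

By *plain bisection* we mean Algorithm 1 without Step 5. Up to the rounding of corners, this is the a posteriori algorithm of [7]. Logarithmic overheads for bisection also appear in [1] and [6]. In our setting the logarithmic term can be determined together with its coefficient.

**Theorem 4.2**

*a) Let $\rho>1$ and $K:=N^*-1$. Plain bisection makes at most $K\big(5+\log_2(\rho/K^2)\big)$ calls.*

*b) For all integers $K\ge1$ and $M\ge2$ there is a family of instances with $N^*=K+1$ and $\rho/K^2=M+\frac14$ on which every correct algorithm using only $P^1_\varepsilon$ makes at least $K\log_2M$ calls on average.*

**Proof:**
a) Each large cell causes one call. Consider the cells obtained by $l$ successive splits. There are at most $2^l$ of them, their weights add up to at most $K$, and their areas add up to at most $A/2^l$. Hence at most $\min\{2^l,K,\rho/2^l\}$ of them are large.

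By Proposition 2.2 we have $K<\rho/K$. The depths with $2^l\le K$ contribute at most $2K$ calls, and so do the depths with $2^l\ge\rho/K$. At most $1+\log_2(\rho/K^2)$ depths remain, and each contributes at most $K$.

b) Let $\Delta:=4M^2$. For $i=1,\dots,K$ choose an integer $\xi_i\in[(i-1)M,\,iM-1]$. Put $c(x):=|\{i:\xi_i<x\}|$ and

$$\mathcal Y_N:=\{(x,\,-x-\Delta\,c(x)):\ x=0,1,\dots,KM\}.$$

All these $M^K$ instances have the same starting box, of area $KM\cdot K(M+\Delta)=K^2(M+\frac14)\Delta$.

The points with a common value of $c$ form a block, since they span a square of side less than $2M$. Two points with different values of $c$ span an area greater than $\Delta$. Thus $N^*=K+1$, and the last point of each of these blocks must be a representing point.

It follows that $\xi_i$ is the largest first coordinate of a representing point on the line $y_1+y_2=-(i-1)\Delta$. Different instances therefore require different outputs.

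For fixed $x$, the number $c(x)$ takes at most two values over the family. So each call $L(\varepsilon)$ has at most two possible answers. A binary decision tree with $M^K$ leaves has average leaf depth at least $K\log_2M$. By averaging, the bound also holds in expectation for randomized algorithms which are always correct. □

Thus no choice of the values $\varepsilon$ in $P^1_\varepsilon$ can give a bound which depends on $N^*$ alone.

## 5 Quality of the box representation

We now turn to the four quality attributes used in [7].

**Cardinality and cluster density.** The output of each of our algorithms can be listed as $C(s_1,v^1),\dots,C(s_n,v^n)$ with $v^i_1\le s_{i+1}$, because all updates preserve this order. We *filter* the list as follows. As long as some $C(s_i,v^{i+1})$ is small, it replaces the cells with numbers $i$ and $i+1$. This requires no calls, and the result is again a $\Delta$-representation.

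**Proposition 5.1** *After filtering, at most $2N^*-1$ boxes remain.*

**Proof:**
The $\lfloor n/2\rfloor$ cells $C(s_1,v^2),C(s_3,v^4),\dots$ are large, so each has weight at least one. Since $v^{2i}\preceq L(s_{2i+1})$, their weights add up to at most $N^*-1$. □

**Accuracy.** Measuring boxes by their diagonal or their longest side is suggested in [7]. Trimming handles all such measures. Let $\sigma:[0,\infty)^2\to[0,\infty)$ be nondecreasing in both arguments, with $\sigma(0,0)=0$. Replace the area $wh$ by $\sigma(w,h)$ in the definitions of $\Delta$-representations, $N^*$, blocks and large cells.

**Corollary 5.1** *If the starting box is large with respect to $\sigma$, then $4N^*-5$ calls to $P^1_\varepsilon$ and $P^2_\varepsilon$ suffice to find a $\Delta$-representation with at most $2N^*-1$ boxes.*

**Proof:**
Run Algorithm 1 with a modified $d$. For a parent of width $w$ and height $h$, let $d$ be the largest integer in $[0,h]$ with $\sigma(w/2,d)\le\Delta$. If there is none, let $d:=0$.

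Proposition 2.2 a) and implication (1) only use monotonicity. We check Proposition 3.1. If the required integer exists, the strip has width at most $w/2$ and height at most $d$, so it is small. In (T2), the left child is large, so its height exceeds $d$, as needed. If the integer does not exist, the right child is large and we are in (T1). Then $z''=z$, and the strip is empty or a single point.

The two estimates in the proof of part c) are used only when $d+1\le h$. In that case $\sigma(w/2,d+1)>\Delta$, which is what they require. The proofs of Theorem 3.1 and Proposition 5.1 now apply unchanged. □

One may also bound the *total* area, as in [6]. For $\Gamma>0$, let $M^*$ be the smallest number of boxes which cover $\mathcal Y_N$, have nondominated lower right corners, and have total area at most $\Gamma$. By the argument of Proposition 2.1, finding such a cover takes at least $M^*-2$ calls.

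**Corollary 5.2** *Without knowledge of $M^*$, a cover of this kind with total area at most $\Gamma$ can be found with fewer than $64M^*$ calls to $P^1_\varepsilon$ and $P^2_\varepsilon$.*

**Proof:**
For $M=1,2,4,\dots$ run Algorithm 1 with $\Delta:=\Gamma/(8M)$, and abort the run after $16M$ calls. If the run finishes, filter its output, and stop if the total area is at most $\Gamma$.

Let $M\ge M^*$, and let $a_1,\dots,a_{M^*}$ be the areas in an optimal cover. By Proposition 2.2 and the Cauchy–Schwarz inequality,

$$N^*\le\sum_i\Big(1+\sqrt{a_i/\Delta}\Big)\le M^*+\sqrt{M^*\Gamma/\Delta}\le(1+\sqrt8)M<4M .$$

The run therefore finishes. After filtering, fewer than $8M$ boxes remain, so their total area is at most $\Gamma$. The last value of $M$ is thus less than $2M^*$, and all runs together take fewer than $64M^*$ calls. □

In contrast to the bound of [6], no logarithmic factor appears. The comparison is between different models, since $P^2_\varepsilon$ corresponds to evaluating the inverse function, which is not available there.

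**Error.** All representing points are nondominated, so the error is zero, as in [7].

## 6 Conclusion and Further Research

For deterministic algorithms based on lexicographic $\varepsilon$-constraint problems, the worst-case number of calls needed for a $\Delta$-representation is exactly $\lceil2\sqrt{\lceil A/\Delta\rceil}\,\rceil-2$ as a function of $A/\Delta>1$. If either objective may be constrained, the effort can also be kept within a factor of four of the optimum on each instance.

Several questions remain open. By Theorem 3.1 and Corollary 4.1, the best coefficient of $N^*$ for deterministic algorithms lies between $2$ and $4$, and we do not know its value. Theorem 4.1 does not cover randomized algorithms, which might achieve a smaller constant in front of $\sqrt{A/\Delta}$. Finally, the weights in our analysis rely on the linear order of $\mathcal Y_N$, so an extension to three or more objectives will need a different measure of progress.
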